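# Cheap Subspace Updates on Fixed-Rank Matrix Manifolds via Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that tangent subspace descent on fixed-rank matrix manifolds can evaluate its exponential maps with rank-one updates and at most one $2\times2$ eigendecomposition. The existing proof substitutes five kinds of direction into the general geodesic formulas of the Stiefel and positive definite manifolds. Ours uses neither formula and evaluates no matrix exponential. Instead, reflections confine the motion in each factor to a circle or a flat space, where the geodesics are evident. The argument covers every rank, repeated singular values, and the positive semidefinite case. The accompanying horizontal decomposition and gradient projections are read from one four-row table, which also corrects some constants in the original statements.

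## 1 Introduction

This paper concerns randomized subspace methods for the problem

$$f^*:=\inf_{y\in M}f(y),\tag{1}$$

where $f$ is differentiable and $M$ is either $\mathbb R^{m\times n}_r$, the $m\times n$ matrices of rank $r$, or $\mathbb S^{n,r}_+$, the $n\times n$ positive semidefinite (PSD) matrices of rank $r$. Matrix completion and trace regression are typical instances.

Coordinate descent is attractive because its steps are cheap. To keep this advantage on a manifold, one needs tangent directions along which it is cheap to move. Shalit & Chechik (2014) used Givens rotations on the orthogonal group. Gutman & Ho-Nguyen (2023) formulated the general *Tangent Subspace Descent* (TSD) framework and treated the Stiefel manifold. Darmwal & Rajawat (2023; 2026) treated positive definite matrices, and Han et al. (2024) developed retraction-based variants. The paper *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, cited below as RSM, carried TSD over to (1). Its main result, RSM Theorem 4.5, says that an exact geodesic step changes at most two singular triples of the iterate, by explicit formulas. We know of no proof other than the one given there.

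Our proof of that theorem rests on two observations. First (*confinement by reflections*), an isometry that fixes the initial position and velocity of a geodesic fixes the whole geodesic. In a Stiefel factor, a single reflection leaves only a circle on which to move. Second (*a diagonal representative*), changing the representative of a matrix is an isometry. We may therefore start from a singular value decomposition, and return to one afterwards by a $2\times2$ step as in Jacobi's eigenvalue method.

The ingredients have a history. The fixed-set principle is classical (Kobayashi, 1972, Ch. II). The geodesics we obtain from it are known special cases of the formulas of Edelman et al. (1998) and Moakher (2005). Absil & Mataigne (2024) use Givens rotations as geodesic loops, and Harms & Mennucci (2012) and Nguyen & Sommer (2024) reduce Stiefel geodesics to smaller, totally geodesic Stiefel manifolds. The factorizations are those of Bonnabel & Sepulchre (2009) and Mishra et al. (2014). Nguyen (2020a; 2020b) described the quotient metrics and horizontal spaces used here, and computed horizontal projections in an eigenbasis. The subspaces and update rules are due to RSM. Our contribution is the shorter derivation.

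Section 2 fixes notation. Section 3 recalls TSD and states the two lemmas behind our proof. Section 4 contains the main theorem, which we also number 4.5, and its companion results. Section 5 deduces the PSD case, and Section 6 compares the two proofs. Proofs are in the appendices. The entire proof of the main theorem consists of Appendices A.1 and B.2.

## 2 Preliminaries: Metrics and Isometries

Throughout, $1\le r\le\min(m,n)$. The Stiefel manifold is $\mathrm{St}(n,r)=\{U\in\mathbb R^{n\times r}:U^\top U=I\}$. Its tangent vectors at $U$ are $\xi=UA+Y$ with $A$ skew-symmetric and $U^\top Y=0$. The tangent vectors of the positive definite cone $\mathbb S^r_{++}$ are the symmetric matrices $D$. We use the canonical and affine-invariant metrics

$$\|\xi\|_U^2=\|\xi\|_F^2-\tfrac12\|U^\top\xi\|_F^2=\tfrac12\|A\|_F^2+\|Y\|_F^2,\qquad \|D\|_P^2=\operatorname{Tr}(P^{-1}DP^{-1}D).\tag{2}$$

Substitution into (2) shows that the following maps are isometries:

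$$U\mapsto gUh\quad(g\in O(n),\ h\in O(r)),\qquad P\mapsto FPF^\top\quad(F\text{ invertible}).\tag{3}$$

We write $\operatorname{Exp}_x(W)$ for the position at time $1$ of the geodesic leaving $x$ with velocity $W$. The main theorem needs only these textbook facts (Lee, 2018):

- A geodesic is determined by its position and velocity at one time, and isometries preserve geodesics.
- A geodesic that lies in a submanifold is a geodesic of the induced metric.
- A curve in a product is a geodesic exactly when its components are, whatever positive constant weights the factors carry.
- A constant-speed curve in a one-dimensional manifold is a geodesic.

The companion results also use quotients. For a smooth map $\pi:\widetilde M\to M$, the *vertical* and *horizontal* spaces are $\mathcal V_x=\ker d\pi_x$ and $\mathcal H_x=\mathcal V_x^\perp$. A surjective submersion is a *Riemannian quotient map* if each $d\pi_x$ is isometric on $\mathcal H_x$. If the fibers of a surjective submersion are the orbits of a group of isometries, then a unique metric on $M$ makes it such a map (Lee, 2018, Thm. 2.28). The sets $\mathbb R^{m\times n}_r$ and $\mathbb S_+^{n,r}$ carry their usual embedded smooth structures, of dimensions $r(m+n-r)$ and $nr-r(r-1)/2$.

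## 3 Tangent Subspace Descent via Reflections

TSD works with the lifted objective $\widetilde f=f\circ\pi$, whose gradient is horizontal because $d\widetilde f$ vanishes on $\ker d\pi$. At the iterate $x_t$, it splits $\mathcal H_{x_t}$ into $N$ orthogonal subspaces, possibly depending on the past. It draws one of them, $S_t$, uniformly and sets

$$x_{t+1}=\operatorname{Exp}_{x_t}\bigl(-\eta\operatorname{Proj}_{S_t}\nabla\widetilde f(x_t)\bigr).\tag{4}$$

The next two lemmas supply every geodesic needed in (4).

**Lemma 3.1** (Fixed Sets; proof in Appendix A.1). *Suppose an embedded submanifold $\mathcal F$ is the common fixed set of a family of isometries. Then every geodesic of $\mathcal F$ is a geodesic of the ambient manifold.*

**Lemma 3.2** (Rotations and Stretches; proof in Appendix A.1).

1. *Suppose one or two columns of $U\in\mathrm{St}(n,r)$ lie in a two-dimensional subspace $E$, and the others lie in $E^\perp$. Let $\rho_\theta$ rotate $E$ through the angle $\theta$ and fix $E^\perp$. Then $\theta\mapsto\rho_\theta U$ is a geodesic.*
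2. *For any basis $w_1,\dots,w_r$ of $\mathbb R^r$ and any real rates $\sigma_1,\dots,\sigma_r$, the curve $t\mapsto\sum_k e^{t\sigma_k}w_kw_k^\top$ is a geodesic of $\mathbb S^r_{++}$.*

For completeness, we record the standard convergence guarantee of Gutman & Ho-Nguyen (2023). RSM quotes this bound with a smaller stepsize; we assert it for $\eta=1/L$.

**Proposition 3.3** (Convergence; proof in Appendix A.2). *Suppose $f^*>-\infty$ and, for some $L>0$,*

$$\widetilde f(\operatorname{Exp}_xW)\le\widetilde f(x)+\langle\nabla\widetilde f(x),W\rangle+\tfrac L2\|W\|^2$$

*whenever $W$ lies in one of the subspaces at $x$. With $\eta=1/L$, we have $\mathbb E\|\nabla\widetilde f(x_t)\|\to0$ and*

$$\min_{0\le s<t}\mathbb E\|\nabla\widetilde f(x_s)\|\le\sqrt{2LN(\widetilde f(x_0)-f^*)/t}.$$

## 4 Quotient Geometry and Updates for Fixed-Rank Matrices

In this section we describe the quotient geometry, its horizontal decomposition, and the update formulas. For a weight $\beta>0$, set

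$$\widetilde M=\mathrm{St}(m,r)\times\mathbb S^r_{++}\times\mathrm{St}(n,r),\qquad\pi(U,P,V)=UPV^\top,$$

$$\|(\xi,D,\zeta)\|^2=\|\xi\|_U^2+\beta\|D\|_P^2+\|\zeta\|_V^2.\tag{5}$$

RSM takes $\beta=1$. The value $\beta=2$ will give the PSD case. By (3), the group $O(r)$ acts by isometries through

$$(U,P,V)\cdot O=(UO,\ O^\top PO,\ VO).\tag{6}$$

**Lemma 4.1** (Quotient Structure; proof in Appendix B.1). *For a unique metric on $\mathbb R^{m\times n}_r$, the map $\pi$ is a Riemannian quotient map. Its vertical vectors are $(UA,PA-AP,VA)$ with $A$ skew-symmetric.*

### 4.1 Horizontal Subspace Decomposition

Proofs for this subsection are in Appendix B.1. Fix $x=(U,P,V)$ and any spectral decomposition $P=Q\Lambda Q^\top$, with $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$. Let $q_k,u_k,v_k$ be the columns of $Q,UQ,VQ$. For $i<j$, put

$$\mu_{ij}=\sqrt{\lambda_i\lambda_j},\qquad\delta_{ij}=\frac{\lambda_j-\lambda_i}{\mu_{ij}},\qquad H_{ij}=q_iq_j^\top-q_jq_i^\top.$$

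Define the tangent vectors

$$d_k=(0,\lambda_kq_kq_k^\top,0),\qquad[a,s,b]_{ij}=\bigl(aUH_{ij},\ s\mu_{ij}(q_iq_j^\top+q_jq_i^\top),\ bVH_{ij}\bigr).$$

We drop the subscript $ij$ when the pair is clear.

**Proposition 4.2** (Horizontal Decomposition). *The space $\mathcal H_x$ is the orthogonal sum of the following $N=r(r+2)$ subspaces, where $1\le k\le r$ and $1\le i<j\le r$:*

$$\begin{gathered}
S_{1,k}=\{(yq_k^\top,0,0):U^\top y=0\},\qquad S_{2,k}=\{(0,0,zq_k^\top):V^\top z=0\},\\
S_{\mathbb S,kk}=\mathbb R\,d_k,\qquad S_{\mathbb S,ij}=\mathbb R\,[\beta\delta,1,\beta\delta]_{ij},\qquad S_{\mathrm{Skew},ij}=\mathbb R\,[1,0,-1]_{ij}.
\end{gathered}\tag{7}$$

**Remark 4.3** (Two Corrections). RSM prints $r(2r+3)/2$ for $N$. It also generates $S_{\mathbb S,ij}$ by $[\delta,\frac12,\delta]$, whose inner product with the vertical vector $[1,-\delta,1]$ is $(2-\beta)\delta$. When $\lambda_i\ne\lambda_j$, this generator is thus horizontal for $\beta=2$ but not for $\beta=1$. The generator in (7) agrees with the horizontal space of Nguyen (2020b). Theorem 4.5 covers every $[a,s,b]$ and every $\beta$, so it applies to both the printed and the corrected subspaces.

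As RSM showed for $r>2$, these subspaces cannot be chosen smoothly.

**Proposition 4.4** (Non-smooth Selection). *If $r\ge2$, no $N$ continuous fields of subspaces on $\widetilde M$ form a collection (7) at every point.*

### 4.2 Update Formulas: Exponential Maps & Gradient Projections

We now state the main theorem. For a pair $i<j$, let

$$R(a)=\begin{bmatrix}\cos a&\sin a\\-\sin a&\cos a\end{bmatrix},\qquad K(s)=\begin{bmatrix}\lambda_i\cosh s&\mu\sinh s\\\mu\sinh s&\lambda_j\cosh s\end{bmatrix}.$$

**Theorem 4.5** (Exponential Map Complexity; proof in Appendix B.2). *Let $(U_+,P_+,V_+)=\operatorname{Exp}_x(W)$, with $W$ as below. There is a spectral decomposition $P_+=Q_+\Lambda_+Q_+^\top$ such that $(U_+Q_+,\Lambda_+,V_+Q_+,Q_+)$ arises from $(UQ,\Lambda,VQ,Q)$ by the following replacements, with everything else unchanged.*

1. *If $W=(\theta yq_k^\top,0,0)$ with $y\in\ker U^\top$ a unit vector, then*
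$$u_k\leftarrow\cos\theta\,u_k+\sin\theta\,y.$$
*Likewise, $W=(0,0,\theta zq_k^\top)$ with unit $z\in\ker V^\top$ gives $v_k\leftarrow\cos\theta\,v_k+\sin\theta\,z$.*

2. *If $W=sd_k$, then $\lambda_k\leftarrow e^s\lambda_k$.*

3. *If $W=[a,s,b]_{ij}$, choose $O\in O(2)$ with $O^\top K(s)O$ diagonal, taking $O=I$ when $s=0$. Then*
$$\begin{aligned}
[u_i\ u_j]&\leftarrow[u_i\ u_j]R(a)O,&\qquad\operatorname{Diag}(\lambda_i,\lambda_j)&\leftarrow O^\top K(s)O,\\
[v_i\ v_j]&\leftarrow[v_i\ v_j]R(b)O,&[q_i\ q_j]&\leftarrow[q_i\ q_j]O.
\end{aligned}$$

*In particular, the triple $(UQ,\Lambda,VQ)$ can be updated along every subspace in (7) in $\mathcal O(m+n)$ operations, without storing $Q$.*

Each column replacement is a rank-one update. Cases 1 and 2 of RSM's theorem are item 1, and its case 4 is item 2. Its cases 3 and 5 are item 3 with $(a,s,b)=\tau(\delta,\frac12,\delta)$ and $(a,s,b)=\tau(1,0,-1)$, respectively.

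The same stored triple determines the gradient projections.

**Proposition 4.6** (Projection Complexity; proof in Appendix B.3). *Let $G$ be the Euclidean gradient at $\pi(x)$ of a differentiable extension of $f$, and put $\gamma_{ij}=u_i^\top Gv_j$. The projections of $\nabla\widetilde f(x)$ onto the subspaces (7) are, in order,*

$$\bigl(\lambda_k(I-UU^\top)Gv_kq_k^\top,0,0\bigr),\qquad\bigl(0,0,\lambda_k(I-VV^\top)G^\top u_kq_k^\top\bigr),$$

$$\frac{\lambda_k\gamma_{kk}}\beta\,d_k,\qquad\frac{\mu(\gamma_{ij}+\gamma_{ji})}{2\beta}\,[\beta\delta,1,\beta\delta],\qquad\frac{(\lambda_i+\lambda_j)(\gamma_{ij}-\gamma_{ji})}2\,[1,0,-1].$$

*For each one, the parameters required by Theorem 4.5 can be computed from $G,UQ,\Lambda,VQ$ by matrix-vector products in $\mathcal O(mn)$ operations.*

The last three coefficients replace those printed in RSM's appendix.

## 5 Quotient Geometry and Updates for Fixed-Rank PSD Matrices

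In this section the total space is $\mathrm{St}(n,r)\times\mathbb S^r_{++}$ with the unweighted product metric, and $\pi_{\rm psd}(U,P)=UPU^\top$. The map $(U,P)\mapsto(U,P,U)$ doubles all squared norms when $\beta=2$, so the results of Section 4 transfer directly.

**Corollary 5.1** (PSD Case; proof in Appendix C). *Take $\beta=2$ and $V=U$ in Section 4, and delete all third components.*

1. *The map $\pi_{\rm psd}$ is a Riemannian quotient map onto $\mathbb S^{n,r}_+$ for a unique metric. Its horizontal space is the orthogonal sum of the $r(r+3)/2$ subspaces $S_{1,k}$ and $S_{\mathbb S,ij}$, $i\le j$.*
2. *Theorem 4.5 and Proposition 4.4 hold for these subspaces.*
3. *The gradient projections are those of Proposition 4.6 with $G+G^\top$ in place of $G$. Each costs $\mathcal O(n^2)$.*

These are exactly the PSD subspaces of RSM, so item 2 contains its Theorem 5.5.

## 6 Comparison of the Proofs

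The table lists the work in RSM's argument and what replaces it. The first three rows concern the main theorem.

| Task | RSM | This paper |
|---|---|---|
| Stiefel factors | Formula of Edelman et al. (1998), Lemma 5 of Gutman & Ho-Nguyen (2023), and a matrix exponential | One reflection leaves a circle |
| Positive definite factor | General geodesic formula and two matrix exponentials | Sign changes leave a flat space |
| New spectral data | Verification of the eigenpairs of $P_+$ and recomputation of $U_+Q_+$ | The action (6) |
| Decomposition | A matrix equation and pairwise trace computations | Three orthogonal vectors in $\mathbb R^3$ |
| Projections | Derivation of the full Riemannian gradient | Pairing $G$ with $d\pi$ |

## References

Absil, P.-A. & Mataigne, S. (2024). The ultimate upper bound on the injectivity radius of the Stiefel manifold. arXiv:2403.02079.

Bonnabel, S. & Sepulchre, R. (2009). Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank. *SIAM J. Matrix Anal. Appl.* 31.

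Darmwal, Y. & Rajawat, K. (2023). Low-complexity subspace-descent over symmetric positive definite manifold. arXiv:2305.02041.

Darmwal, Y. & Rajawat, K. (2026). Rank-one Riemannian subspace descent for nonlinear matrix equations. arXiv:2601.14933.

Edelman, A., Arias, T. A. & Smith, S. T. (1998). The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20.

Gutman, D. H. & Ho-Nguyen, N. (2023). Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. *Math. Oper. Res.* 48.

Han, A., Jawanpuria, P. & Mishra, B. (2024). Riemannian coordinate descent algorithms on matrix manifolds. *ICML*.

Harms, P. & Mennucci, A. C. G. (2012). Geodesics in infinite dimensional Stiefel and Grassmann manifolds. arXiv:1209.2878.

Kobayashi, S. (1972). *Transformation Groups in Differential Geometry*. Springer.

Lee, J. M. (2018). *Introduction to Riemannian Manifolds*, 2nd ed. Springer.

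Mishra, B., Meyer, G., Bonnabel, S. & Sepulchre, R. (2014). Fixed-rank matrix factorizations and Riemannian low-rank optimization. *Comput. Statist.* 29.

Moakher, M. (2005). A differential geometric approach to the geometric mean of symmetric positive-definite matrices. *SIAM J. Matrix Anal. Appl.* 26.

Nguyen, D. (2020a). Operator-valued formulas for Riemannian gradient and Hessian and families of tractable metrics. arXiv:2009.10159.

Nguyen, D. (2020b). Riemannian gradient and Levi-Civita connection for fixed-rank matrices. arXiv:2009.11240.

Nguyen, D. & Sommer, S. (2024). Parallel transport on matrix manifolds and exponential action. arXiv:2408.06054.

RSM. *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*. Manuscript.

Shalit, U. & Chechik, G. (2014). Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*.

## A Supplement to Section 3

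### A.1 Geodesics from Reflections

*Proof of Lemma 3.1.* Let $c$ be a geodesic of $\mathcal F$, and let $\tilde c$ be the ambient geodesic with the same position and velocity at an arbitrary time $t_0$. Each isometry in the family fixes these data, so by uniqueness it fixes $\tilde c$. Thus $\tilde c$ lies in $\mathcal F$ and is a geodesic there. By uniqueness in $\mathcal F$, it equals $c$ near $t_0$. $\square$

*Proof of Lemma 3.2.*

1. Permute the columns so that the $p\in\{1,2\}$ columns in $E$ come first. Let $g$ be the reflection equal to $I$ on $E$ and $-I$ on $E^\perp$. The isometry $[X_1\ X_2]\mapsto[gX_1\ \ {-gX_2}]$, where $X_1$ has $p$ columns, has fixed set
$$\mathcal F=\{\text{orthonormal $p$-frames in }E\}\times\{\text{orthonormal $(r-p)$-frames in }E^\perp\}.$$
For $\xi$ tangent to $\mathcal F$ at $X$, the matrix $X^\top\xi$ is block diagonal, so (2) restricts to a product metric. The first factor is a circle or a pair of circles. The curve $\rho_\theta U$ has unit speed in that factor and is constant in the other. It is therefore a geodesic of $\mathcal F$, and Lemma 3.1 applies.

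2. By (3), we may take $w_k=e_k$, the standard basis. The positive diagonal matrices are the common fixed set of the isometries $P\mapsto hPh$, with $h$ a diagonal sign matrix. On them, (2) is the Euclidean metric in the coordinates $\log P_{kk}$. Our curve is a straight line in these coordinates, and Lemma 3.1 applies. $\square$

### A.2 Convergence

*Proof of Proposition 3.3.* A step lowers $\widetilde f$ by at least $\|\operatorname{Proj}_{S_t}\nabla\widetilde f(x_t)\|^2/(2L)$. By Pythagoras, the conditional mean of this quantity is $\|\nabla\widetilde f(x_t)\|^2/(2LN)$. Summing over the steps gives

$$\sum_{t\ge0}\mathbb E\|\nabla\widetilde f(x_t)\|^2\le2LN(\widetilde f(x_0)-f^*).$$

Both claims follow from Jensen's inequality. $\square$

## B Supplement to Section 4

### B.1 Quotient Structure and Horizontal Decomposition

*Proof of Lemma 4.1 and Proposition 4.2.* Expand the matrices $A,Y,D$ of (2) in the basis $q_1,\dots,q_r$. Then (5) is a sum of squares, so $T_x\widetilde M$ is the orthogonal sum of the blocks below, over all $k$ and all $i<j$. The last column comes from the product rule $d\pi(\xi,D,\zeta)=\xi PV^\top+UDV^\top+UP\zeta^\top$.

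**Table 1.** Orthogonal blocks of the tangent space.

| $W$ | $\lVert W\rVert^2$ | $d\pi(W)$ |
|---|---|---|
| $(yq_k^\top,0,0)$, $U^\top y=0$ | $y^\top y$ | $\lambda_k\,yv_k^\top$ |
| $(0,0,zq_k^\top)$, $V^\top z=0$ | $z^\top z$ | $\lambda_k\,u_kz^\top$ |
| $sd_k$ | $\beta s^2$ | $s\lambda_k\,u_kv_k^\top$ |
| $[a,s,b]_{ij}$ | $a^2+2\beta s^2+b^2$ | $\mu\bigl(s+\frac{a+b}2\delta\bigr)(u_iv_j^\top+u_jv_i^\top)+\frac{a-b}2(\lambda_i+\lambda_j)(u_iv_j^\top-u_jv_i^\top)$ |

Images of different blocks are Frobenius-orthogonal, so the kernel of $d\pi$ can be found block by block. Only the last row contributes, and there the kernel is given by $a=b$ and $s=-a\delta$. Thus $\mathcal V_x$ is spanned by the vectors

$$[1,-\delta,1]_{ij}=(UH_{ij},\ PH_{ij}-H_{ij}P,\ VH_{ij}),$$

as Lemma 4.1 asserts. The three nonzero vectors

$$[1,-\delta,1],\qquad[\beta\delta,1,\beta\delta],\qquad[1,0,-1]$$

are orthogonal for the form $a^2+2\beta s^2+b^2$. This proves Proposition 4.2, with $N=3r+2\binom r2=r(r+2)$.

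It follows that $d\pi$ has rank $\dim\mathcal H_x=r(m-r)+r(n-r)+r^2=\dim\mathbb R^{m\times n}_r$. So $\pi$ is a submersion, and it is onto by the singular value decomposition.

It remains to identify the fibers. The action (6) preserves $\pi$. Conversely, suppose $UPV^\top=U'P'V'^\top$. The column spaces agree, so $U'=UO$ for some $O\in O(r)$. Multiplying each side by its transpose gives $P^2=OP'^2O^\top$. Uniqueness of positive definite square roots gives $P'=O^\top PO$, and substitution gives $V'=VO$. Hence the fibers are the orbits of (6), and the criterion of Section 2 applies. $\square$

*Proof of Proposition 4.4.* Suppose such fields exist, and fix $U,V$ and a unit vector $q$. For $\epsilon>0$, the vector $q$ spans an eigenspace of $I+\epsilon qq^\top$. So the line $\mathbb R(0,qq^\top,0)$ belongs to every collection (7) at $(U,I+\epsilon qq^\top,V)$. One of the $N$ fields equals this line along a sequence $\epsilon\to0$, hence also at $(U,I,V)$. For $r\ge2$, varying $q$ gives infinitely many such lines, a contradiction. $\square$

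### B.2 Exponential Maps

*Proof of Theorem 4.5.* The isometry $x\mapsto x\cdot Q$ sends $x$ to $(UQ,\Lambda,VQ)$ and replaces each $q_k$ by $e_k$ in the description of $W$. It commutes with $\operatorname{Exp}$, and $(x_+\cdot Q)\cdot Q'=x_+\cdot(QQ')$ for all $x_+$ and $Q'$. We may therefore assume $Q=I$ and $P=\Lambda$. The three factors move independently, and a factor with zero velocity stays fixed.

*The outer factors rotate.* Consider the curves through $U$ given by

$$u_k\leftarrow\cos(t\theta)\,u_k+\sin(t\theta)\,y\qquad\text{or}\qquad[u_i\ u_j]\leftarrow[u_i\ u_j]R(ta).$$

Each rotates a plane orthogonal to the remaining columns, so each is a geodesic by Lemma 3.2(1). Their initial velocities are $\theta ye_k^\top$ and $aUH_{ij}$, as items 1 and 3 require. The same holds for $V$.

*The middle factor stretches.* Apply Lemma 3.2(2) with $w_k=\sqrt{\lambda_k}\,e_k$. For item 2, give $w_k$ the rate $s$, which turns $\lambda_k$ into $e^{ts}\lambda_k$. For item 3, replace $w_i,w_j$ by $(w_i\pm w_j)/\sqrt2$ and give these the rates $\pm s$, which turns the $\{i,j\}$ block of $\Lambda$ into $K(ts)$. All other rates are zero. Both geodesics start at $\Lambda$, with the required velocities $s\lambda_ke_ke_k^\top$ and $s\mu(e_ie_j^\top+e_je_i^\top)$.

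Now set $t=1$. In items 1 and 2 the middle factor is still diagonal, so take $Q_+=I$. In item 3, let $Q_+$ be $O$ on coordinates $i,j$ and the identity elsewhere. Acting by $Q_+$ through (6) diagonalizes the middle factor and gives the stated replacements. They touch at most two columns of each outer factor, so they cost $\mathcal O(m+n)$. $\square$

### B.3 Gradient Projections

*Proof of Proposition 4.6.* By the chain rule, $\langle\nabla\widetilde f(x),W\rangle=\langle G,d\pi(W)\rangle_F$. On the first row of Table 1 this equals $y^\top(\lambda_kGv_k)$, a functional represented in $\ker U^\top$ by $\lambda_k(I-UU^\top)Gv_k$. The second row is the same with $G$ transposed.

The projection onto a line $\mathbb RW$ has coefficient $\langle G,d\pi(W)\rangle_F/\|W\|^2$. For the three lines in (7), Table 1 gives

$$\frac{\lambda_k\gamma_{kk}}{\beta},\qquad\frac{\mu(1+\beta\delta^2)(\gamma_{ij}+\gamma_{ji})}{2\beta(1+\beta\delta^2)},\qquad\frac{(\lambda_i+\lambda_j)(\gamma_{ij}-\gamma_{ji})}{2}.$$

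Finally, $UU^\top=(UQ)(UQ)^\top$, and likewise for $V$. So a bounded number of matrix-vector products with $G$, $UQ$, $VQ$ and their transposes suffices. $\square$

## C Supplement to Section 5

*Proof of Corollary 5.1.* Let $\iota(U,P)=(U,P,U)$, so that $\pi_{\rm psd}=\pi\circ\iota$. Since $\beta=2$, the map $d\iota$ doubles inner products.

1. The image of $d\iota$ consists of the tangent vectors with equal outer components, and it contains $\ker d\pi$. By Proposition 4.2, the orthogonal complement of $\ker d\pi$ within this image is the orthogonal sum of the spaces $\{(yq_k^\top,0,yq_k^\top):U^\top y=0\}$ and $S_{\mathbb S,ij}$, $i\le j$. This is the claimed decomposition. Its dimension is $r(n-r)+r(r+1)/2=\dim\mathbb S^{n,r}_+$, so $\pi_{\rm psd}$ is a submersion. It is onto by the spectral theorem. Its fibers are the $O(r)$-orbits because $\iota$ is injective and commutes with (6). The criterion of Section 2 now applies.

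2. Geodesics of a product are computed factor by factor, so the third factor may be deleted from Theorem 4.5. The proof of Proposition 4.4 does not use that factor.

3. Let $Z$ be the vector at $\iota(U,P)$ representing the functional $W\mapsto\langle G+G^\top,d\pi(W)\rangle_F$. It is the sum of the vectors in Proposition 4.6 with $G+G^\top$ in place of $G$. As this matrix is symmetric, those formulas show that $Z$ has equal outer components, say $Z=d\iota(Z')$. For every tangent vector $W'$ at $(U,P)$, the matrix $d\pi_{\rm psd}(W')$ is symmetric, so
$$2\langle Z',W'\rangle=\langle G+G^\top,d\pi_{\rm psd}(W')\rangle_F=2\langle G,d\pi_{\rm psd}(W')\rangle_F.$$
Hence $Z'$ is the gradient of $f\circ\pi_{\rm psd}$, and its components are as stated. $\square$
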